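# Data-Driven Distributionally Robust Optimization under Moment Uncertainty without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delage and Ye showed that a set of distributions built from the empirical mean and covariance contains the true distribution with high probability. Their theorem requires a bounded support, the Mahalanobis radius $\hat R$ of that support, and on the order of $\hat R^4$ samples. We enlarge their set by allowing the random vector to be shrunk toward the empirical mean, within a budget computed from the sample alone. For independent samples, the new set has coverage $1-\delta$ for every distribution on $\mathbb R^m$ and every sample size. The robust program remains solvable in polynomial time for piecewise concave costs that are convex in the decision, provided the support and feasible set are convex bodies with separation oracles and the empirical covariance is nonsingular. For bounded support and nonsingular empirical covariance, the new set lies inside a Delage–Ye set with covariance factor $1+5\varepsilon$ after $O((\hat r^2\ln(m+1)+\hat R^2\ln(2/\delta))/\varepsilon^2)$ samples, where $\hat r\le\hat R$ is the radius of the sample. The value of $\hat R$ is never used. We also give lower bounds on the budget, and an instance where our set needs $O(m\ln m)$ samples to bound the covariance within a constant factor, while every valid calibration of the original set with polynomially many oracle calls needs $\Omega(m^2/\ln m)$.

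*Subject classifications:* Programming: stochastic. Statistics: estimation, nonparametric.

## 1. Introduction

A decision maker who knows a random vector $\xi\in\mathbb R^m$ only through samples $\xi_1,\dots,\xi_M$ can guard against estimation error by solving a distributionally robust stochastic program,

$$\text{(DRSP)}\qquad \underset{\mathbf x\in\mathcal X}{\text{minimize}}\ \ \sup_{f_\xi\in\mathcal D}\ \mathbb E[h(\mathbf x,\xi)].$$

If $\mathcal D$ contains the true distribution, the optimal value bounds the true expected cost of the chosen decision. Let $\hat\mu=M^{-1}\sum_i\xi_i$ and $\hat\Sigma=M^{-1}\sum_i(\xi_i-\hat\mu)(\xi_i-\hat\mu)^{\mathsf T}$. Delage and Ye (2010) proposed the set

$$\mathcal D_1(\gamma_1,\gamma_2)=\left\{f_\xi\ \middle|\ \begin{array}{l}\mathbb P(\xi\in\mathcal S)=1\\ (\mathbb E[\xi]-\hat\mu)(\mathbb E[\xi]-\hat\mu)^{\mathsf T}\preceq\gamma_1\hat\Sigma\\ \mathbb E[(\xi-\hat\mu)(\xi-\hat\mu)^{\mathsf T}]\preceq\gamma_2\hat\Sigma\end{array}\right\},$$

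written here so that $\hat\Sigma$ may be singular. Their main result (Theorem 3 in the February 2008 draft) gives values of $\gamma_1,\gamma_2$ for which this set has coverage $1-\delta$ and the DRSP is solvable in polynomial time. These values depend on

$$\hat R=\sup_{\xi\in\mathcal S}\|\hat\Sigma^{-1/2}(\xi-\hat\mu)\|\qquad\text{and}\qquad L=\ln(2/\delta).$$

That result has three limitations. It requires $\mathcal S$ to be bounded. It needs on the order of $\hat R^4L/\varepsilon^2$ samples to reach $\gamma_2=1+\varepsilon$. Finally, it requires computing or bounding $\hat R$, which is a convex maximization problem.

We address all three by changing the set. We ask only that the shrunken vector $\hat\mu+a(\xi-\hat\mu)$ have its law in $\mathcal D_1$, for some random $a\in[0,1]$ with $\mathbb E[(1-a)^2]\le\rho$. Our only statistical assumption is the following.

ASSUMPTION 1. *The samples are drawn independently from a distribution $f_\xi$ on a closed convex set $\mathcal S\subseteq\mathbb R^m$, possibly $\mathbb R^m$ itself.*

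Two further assumptions are used only for running time.

ASSUMPTION 2. *The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal S$ are compact and convex. Each has a polynomial-time separation oracle and known inscribed and circumscribed balls. The data are rational and $\hat\Sigma\succ0$.*

ASSUMPTION 3. *The cost is $h=\max_{k\le K}h_k$, where each $h_k:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex in $\mathbf x$ and concave in $\xi$. Values, subgradients in $\mathbf x$ and supergradients in $\xi$ are available in polynomial time. A bound $H$ on all $|h_k|$ over $\mathcal X\times\mathcal S$ is known.*

Our main result, Theorem 2, establishes coverage under Assumption 1 for every $M$ and every $\varepsilon\in[0,1]$ fixed in advance, with

$$\gamma_1=O\Big(\frac{m+L}{M}\Big),\qquad\gamma_2=1+\varepsilon,\qquad\rho=\frac{12N+4L+2}{M}.$$

Here $N\le m+1$ is a statistic of the sample. If $\hat\Sigma\succ0$ and all but $k$ samples are within Mahalanobis distance $r$ of $\hat\mu$, one can take

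$$N\le k+(m+1)\exp\Big(-\frac{\varepsilon^2M}{24(1+r^2)}\Big).$$

Section 2 reviews earlier work. Section 3 defines the set and solves the associated DRSP. Section 4 proves coverage and bounds the size of the set. Section 5 gives lower bounds, including one showing that no efficient choice of parameters for $\mathcal D_1$ can match our result.

## 2. Background

Several known results improve the sample size of Delage and Ye when more is known about the distribution. So (2011) replaced bounded support by a growth condition on the moments. Given a bound $R$ on the norm of the standardized vector, the matrix Chernoff inequality (Tropp 2012) yields the covariance bound with $O(R^2\ln(2m/\delta)/\varepsilon^2)$ samples. Given a bound $\kappa$ on the kurtosis of all linear marginals, $O(\kappa(m+L)/\varepsilon^2)$ samples suffice (Oliveira 2016; see also Tropp 2026). Empirical matrix Bernstein inequalities adapt to the variance but still use a known bound on the summands (Wang and Ramdas 2024).

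Each of these results takes a tail constant as input. Some such input is unavoidable for $\mathcal D_1$, since otherwise even the mean has no useful confidence region (Bahadur and Savage 1956). Bertsimas et al. (2018) calibrate moment sets by the bootstrap, which gives approximate coverage.

The closest result we know without tail assumptions is due to Cohen et al. (2015). They show that a uniform sample of $M$ rows of any matrix with $d$ columns spectrally approximates that matrix, once a fraction $O(d\ln d/M)$ of the rows is reweighted. Our Theorem 1 is a one-sided statement of this kind, with a quadratic measure of reweighting. Its budget has no factor $\ln d$, holds even when $\varepsilon=0$, and falls to $O(L/M)$ under a condition that can be checked on the sample. Charikar et al. (2017, Proposition B.1) treat the reverse problem of trimming a sample when the population covariance is bounded.

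We borrow several ideas. Shrinking observations is a standard device for heavy tails (e.g., Ostrovskii and Rudi 2019). The exchange step in Lemma 2 extends the leave-one-out argument of Cohen et al. (2015). Our potential function is in the tradition of the barriers of Batson et al. (2012) and Lee and Sun (2017). Lemma 3 combines the optimistic bias of sample optima (Mak et al. 1999) with averaging over sample splits, as in Wasserman et al. (2020). Proposition 3 uses the hidden-direction construction familiar from oracle bounds for radii of convex bodies (Brieden et al. 2001).

## 3. Robust Stochastic Programming with Shrunken Moments

DEFINITION 1. Let $\mathcal G=\{0,1/M,\dots,1\}$. The set $\mathcal D_3(\gamma_1,\gamma_2,\rho)$ consists of the distributions of $\xi\in\mathcal S$ for which some random variable $a\in\mathcal G$, jointly distributed with $\xi$, satisfies

$$\mathbb E[(1-a)^2]\le\rho,\tag{1a}$$
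$$\mathbb E[a(\xi-\hat\mu)]\,\mathbb E[a(\xi-\hat\mu)]^{\mathsf T}\preceq\gamma_1\hat\Sigma,\tag{1b}$$
$$\mathbb E[a^2(\xi-\hat\mu)(\xi-\hat\mu)^{\mathsf T}]\preceq\gamma_2\hat\Sigma.\tag{1c}$$

We write $\Phi(\mathbf x)$ for the supremum of $\mathbb E[h(\mathbf x,\xi)]$ over this set, and $\Psi(\mathbf x;\gamma_1,\gamma_2)$ for the supremum over $\mathcal D_1(\gamma_1,\gamma_2)$.

Setting $\rho=0$ recovers $\mathcal D_1$. The grid $\mathcal G$ keeps the dual problem piecewise concave in $\xi$, so the approach of Delage and Ye still applies.

PROPOSITION 1. *Suppose that Assumptions 2 and 3 hold and that $\gamma_1,\gamma_2,\rho>0$. The DRSP with $\mathcal D_3(\gamma_1,\gamma_2,\rho)$ can be solved to accuracy $\vartheta$ in time polynomial in $n,m,K,M$, the encoding length of the input, and $\ln(1/\vartheta)$.*

Proof: Put $\mathbf y=\xi-\hat\mu$ and assign multipliers $\lambda\ge0$, $\mathbf q\in\mathbb R^m$ and $\mathbf Q\succeq0$ to (1a)–(1c). The laws of $(\xi,a)$ on $\mathcal S\times\mathcal G$ form a weakly compact convex set. The Lagrangian is continuous and affine in the law, and continuous and convex in the multipliers. Sion's minimax theorem gives $\Phi(\mathbf x)=\inf_{\lambda,\mathbf q,\mathbf Q}U(\mathbf x,\lambda,\mathbf q,\mathbf Q)$, where

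$$\begin{aligned}U={}&\lambda\rho+\sqrt{\gamma_1}\,\|\hat\Sigma^{1/2}\mathbf q\|+\gamma_2(\hat\Sigma\bullet\mathbf Q)\\&+\max_{k\le K,\ a\in\mathcal G}\ \max_{\xi\in\mathcal S}\ \big\{h_k(\mathbf x,\xi)-\lambda(1-a)^2-a\,\mathbf q^{\mathsf T}\mathbf y-a^2\mathbf y^{\mathsf T}\mathbf Q\mathbf y\big\}\end{aligned}$$

and $\bullet$ is the Frobenius inner product. With zero multipliers, $U\le H$. The choice $(\xi,a)=(\hat\mu,1)$ shows that the second line is always at least $-H$. We may therefore restrict each of the first three terms to be at most $2H$. This confines the multipliers to a convex body of polynomial encoding length.

The function $U$ is jointly convex. An approximate value and subgradient are obtained from $K(M+1)$ concave maximizations over $\mathcal S$. The ellipsoid method minimizes a convex function over a convex body from such oracles in polynomial time, in the usual weak sense (Grötschel et al. 1988). We apply it to the inner problems and to $U$. □

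## 4. Data-driven Stochastic Programming

Let $d=m+1$, $z=(1,\xi)$, $z_i=(1,\xi_i)$, $X_i=z_iz_i^{\mathsf T}$ and $A=\sum_iX_i$. We write $\hat{\mathbb E}$ for the average over the sample. Throughout, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$ are fixed, and $\gamma=1+\varepsilon$.

DEFINITION 2. A matrix $\Theta\succeq0$ is *admissible* if $z_i^{\mathsf T}\Theta z_i\le1$ for all $i$. For such a matrix, let

$$N=N(\varepsilon,\Theta)=\operatorname{tr}\exp\Big(-\frac{\varepsilon^2}{24}\,\Theta^{1/2}A\,\Theta^{1/2}\Big)\ \le\ d.$$

The matrix $\Theta=0$ is always admissible. When $\hat\Sigma\succ0$, better choices come from the identity

$$z_i^{\mathsf T}A^{-1}z_i=\big(1+\|\hat\Sigma^{-1/2}(\xi_i-\hat\mu)\|^2\big)/M.$$

For $0\le k<M$, set aside the $k$ samples with largest Mahalanobis distance, and let $\hat r_k$ be the largest remaining distance. Let $\Pi$ be the orthogonal projector whose kernel is spanned by the vectors $A^{-1/2}z_i$ of those $k$ samples. Then $\Theta_k=M(1+\hat r_k^2)^{-1}A^{-1/2}\Pi A^{-1/2}$ is admissible, and

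$$N(\varepsilon,\Theta_k)\le k+d\exp\Big(-\frac{\varepsilon^2M}{24(1+\hat r_k^2)}\Big).\tag{2}$$

We write $\hat r=\hat r_0$. Note that $m\le\hat r^2\le\hat R^2$.

### 4.1. Comparing Two Halves of a Fixed Sample

We first ask how much one half of a fixed sample must be shrunk to be dominated by the other half. For $T\subseteq\{1,\dots,M\}$, define

$$Y(T)=\min\Big\{\sum_{i\in T}(1-a_i)^2\ :\ a\in[0,1]^T,\ \ \sum_{i\in T}a_i^2X_i\preceq\gamma\sum_{i\notin T}X_i\Big\}.$$

We will select the $a_i$ with a potential that acts as a logarithmic barrier on small eigenvalues and decays exponentially on large ones. For $B\succ0$, let

$$F(B)=\int_1^\infty\operatorname{tr}e^{-tB}\,\frac{dt}{t},\qquad\ell(B,z)=z^{\mathsf T}B^{-1}e^{-B}z.$$

The function $F$ is smooth, convex and nonnegative. It tends to infinity as $\lambda_{\min}(B)\to0$.

LEMMA 1. *Let $B\succ0$, $z\in\mathbb R^d$ and $\ell=\ell(B,z)$. At $c=0$, the function $c\mapsto F(B+czz^{\mathsf T})$ has first derivative $-\ell$ and second derivative at most $\ell^2+2\|z\|^2\ell$.*

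Proof: Let $\psi(t)=z^{\mathsf T}e^{-tB}z$. The first derivative is $-\int_1^\infty\psi(t)\,dt=-\ell$. By Duhamel's formula, the derivative of $\psi(t)$ with respect to $c$ is $-\int_0^t\psi(r)\psi(t-r)\,dr$. The second derivative is therefore

$$\iint_{r,r'\ge0,\ r+r'\ge1}\psi(r)\psi(r')\,dr\,dr'.$$

The region $r,r'\ge1$ contributes $\ell^2$. Chebyshev's sum inequality, applied in an eigenbasis of $B$, gives $\psi(r)\psi(r')\le\|z\|^2\psi(r+r')$. Hence each of the regions $r<1$ and $r'<1$ contributes at most $\|z\|^2\ell$. □

LEMMA 2. *Fix the sample and let $T$ be a uniformly random subset of $\{1,\dots,M\}$. For every admissible $\Theta$,*

$$\mathbb E_T[Y(T)]\le(2+\varepsilon)N\le3N.$$

Proof: We may assume that $\varepsilon>0$ and $\Theta\succ0$. Indeed, $N$ is continuous, every admissible matrix is a limit of positive definite admissible matrices, and $Y(T)$ is lower semicontinuous in $\varepsilon$ by compactness.

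Put $\tau=\varepsilon/9$ and $\beta=2+\varepsilon$. Replace each $z_i$ by $(\tau\Theta)^{1/2}z_i$, which leaves $Y$ unchanged. In the new coordinates,

$$\|z_i\|^2\le\tau,\qquad N=\operatorname{tr}\exp(-3\varepsilon A/8).$$

We will also use $e^{2\tau\beta}\le e^{2\varepsilon/3}\le\gamma$, which follows from convexity and $e^{2/3}<2$.

*Step 1: choosing the weights.* For a set $T$ and a matrix $C\succ0$, consider minimizing

$$J(w)=\frac1\beta\sum_{j\in T}(1-\sqrt{w_j})^2+F(B),\qquad B=C-\sum_{j\in T}w_jX_j,\tag{3}$$

over $w\ge0$ with $B\succ0$. The objective is strictly convex and has compact sublevel sets, and its partial derivative at $w_j=0$ is $-\infty$. It thus has a unique minimizer, which is interior. The Hessian there is positive definite, so the minimizer depends smoothly on $C$. By Lemma 1, the optimality conditions are

$$a_j:=\sqrt{w_j}=\frac1{1+\beta\,\ell(B,z_j)}\in(0,1].\tag{4}$$

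Fix $\eta>0$ and take $C=C_T:=\eta I+\gamma\sum_{j\notin T}X_j$. Let $B_T$ be the matrix $B$ at the minimizer, and let $\ell_i(T)=\ell(B_T,z_i)$ for all $i$. Taking the inner product of the definition of $B_T$ with $B_T^{-1}e^{-B_T}$ gives

$$\gamma\sum_{i\notin T}\ell_i(T)-\sum_{i\in T}a_i^2\,\ell_i(T)\le\operatorname{tr}e^{-B_T}.\tag{5}$$

*Step 2: moving one point to the other half.* We claim that, for $i\in T$,

$$\gamma\,\ell_i(T\setminus\{i\})\ge a_i\,\ell_i(T).\tag{6}$$

For $c\in[-w_i,\gamma]$, consider Problem (3) with the set $T\setminus\{i\}$ and the matrix $C_T+cX_i\succeq B_T\succ0$. Let $V(c)$ be its optimal value, and let $\ell(c)>0$ be the value of $\ell(B,z_i)$ at its minimizer. At $c=-w_i$ the minimizer is the restriction of the one for $T$, so $\ell(-w_i)=\ell_i(T)$. At the other end, $\ell(\gamma)=\ell_i(T\setminus\{i\})$.

The envelope theorem gives $V'=-\ell$. Differentiating again and applying Lemma 1,

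$$-\ell'=V''=J_{cc}-J_{cw}J_{ww}^{-1}J_{wc}\le J_{cc}\le\ell^2+2\tau\ell.$$

Thus $(1/\ell)'\le1+2\tau/\ell$ on an interval of length at most $\beta$. By Gronwall's inequality and (4),

$$\frac1{\ell_i(T\setminus\{i\})}\le e^{2\tau\beta}\Big(\frac1{\ell_i(T)}+\beta\Big)\le\frac{\gamma}{a_i\,\ell_i(T)}.$$

This proves (6).

*Step 3: averaging over $T$.* The map $T\mapsto T\setminus\{i\}$ is a bijection from the sets that contain $i$ to those that do not. The left side of (5) therefore has the same expectation as

$$\sum_{i\in T}\big(\gamma\,\ell_i(T\setminus\{i\})-a_i^2\,\ell_i(T)\big).$$

By (6), each term is at least $a_i(1-a_i)\ell_i(T)$, which equals $(1-a_i)^2/\beta$ by (4). Hence

$$\mathbb E_T\sum_{i\in T}(1-a_i)^2\le\beta\,\mathbb E_T\operatorname{tr}e^{-B_T}.\tag{7}$$

*Step 4: bounding the trace.* Let $\sigma_i=1$ if $i\in T$ and $\sigma_i=-\gamma$ otherwise. Since all $w_i\le1$, we have $-B_T\preceq\sum_i\sigma_iX_i$. For $0\le t\le\tau$, Hoeffding's lemma gives

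$$\ln\mathbb E[e^{t\sigma_i}]\le-\frac{\varepsilon t}2+\frac{\beta^2t^2}8\le-\frac{3\varepsilon t}8.$$

As $X_i$ has rank one and norm at most $\tau$, it follows that $\log\mathbb E[e^{\sigma_iX_i}]\preceq-3\varepsilon X_i/8$.

Independent random symmetric matrices $Z_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_iZ_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb E[e^{Z_i}])$ (Tropp 2012, Lemma 3.4). Since the trace exponential is monotone, $\mathbb E_T\operatorname{tr}e^{-B_T}\le N$.

Finally, let $\eta\to0$ along a sequence on which the weights converge for every $T$. Because $B_T\succ0$, the limiting weights are feasible for $Y(T)$. The lemma now follows from (7). □

### 4.2. From the Sample to the Distribution

The next lemma turns an average over splits into a confidence statement. Let $s\in\{0,1,2\}^M$ be a random vector of labels, independent of the data, with $\mathbb P(s_i=j)=p_j$ for every $i$.

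LEMMA 3. *Suppose that Assumption 1 holds. For $\theta$ in a countable set, let $b_\theta,g_{\theta,0},g_{\theta,1}$ be fixed measurable real functions of $\xi$, with $|b_\theta|\le1/2$. Define*

$$W(s)=\sup_\theta\Big\{-\sum_{i:s_i=2}\ln(1-b_\theta(\xi_i))-\sum_{i:s_i\ne2}g_{\theta,s_i}(\xi_i)\Big\}.$$

*With probability at least $1-\delta$ over the sample, every $\theta$ satisfies*

$$p_2\,\mathbb E[b_\theta]\le\hat{\mathbb E}[p_0g_{\theta,0}+p_1g_{\theta,1}]+\frac{\mathbb E_s[W(s)]+\ln(1/\delta)}M.$$

Proof: Let $M_2$ be the number of labels equal to 2. With $\theta$ ranging over a finite subfamily, define

$$Z(s)=\max_\theta\Big\{M_2\,\mathbb E[b_\theta]-\sum_{i:s_i\ne2}g_{\theta,s_i}(\xi_i)\Big\}.$$

Condition on $s$ and on the samples whose label is not 2. This fixes a maximizer $\theta$, and

$$Z-W\le M_2\,\mathbb E[b_\theta]+\sum_{i:s_i=2}\ln(1-b_\theta(\xi_i)).$$

The conditional expectation of $e^{Z-W}$ is thus at most $\big(e^{\mathbb E[b_\theta]}(1-\mathbb E[b_\theta])\big)^{M_2}\le1$. By Jensen's inequality, $\exp(\mathbb E_s[Z]-\mathbb E_s[W])$ has expectation at most one. Markov's inequality then gives $\mathbb E_s[Z]\le\mathbb E_s[W]+\ln(1/\delta)$ with probability at least $1-\delta$.

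For each $\theta$ in the subfamily,

$$\mathbb E_s[Z]\ge M\big(p_2\,\mathbb E[b_\theta]-\hat{\mathbb E}[p_0g_{\theta,0}+p_1g_{\theta,1}]\big).$$

This proves the claim for the subfamily. As the subfamily grows, its failure event increases to that of the whole family. □

We will apply this lemma twice, together with the identity

$$\Lambda(a,u):=(1-a)^2+a^2u^2=\frac{u^2}{1+u^2}+(1+u^2)\Big(a-\frac1{1+u^2}\Big)^2.\tag{8}$$

### 4.3. Confidence Region for the Shrunken Covariance

THEOREM 1. *Under Assumption 1, the following holds with probability at least $1-\delta$. For every admissible $\Theta$, there is a measurable function $a:\mathbb R^m\to[0,1]$ such that*

$$\mathbb E[a(\xi)^2zz^{\mathsf T}]\preceq(1+\varepsilon)\hat{\mathbb E}[zz^{\mathsf T}],\qquad\mathbb E[(1-a(\xi))^2]\le\rho_0:=\frac{12N+4\ln(1/\delta)}M.$$

Proof: Use independent labels that are uniform on $\{0,2\}$, and let $T=\{i:s_i=2\}$. For each rational $Q\succeq0$, put $q=z^{\mathsf T}Qz$, $b_Q=q/(2+2q)$ and $g_{Q,0}=\gamma q/2$. By (8), for every real $a$,

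$$-\ln(1-b_Q)\le\frac{b_Q}{1-b_Q}=\frac{q/2}{1+q/2}\le(1-a)^2+\frac{a^2q}2.$$

Inserting the weights that attain $Y(T)$ shows that $W(s)\le Y(T)$. By Lemmas 2 and 3, with probability at least $1-\delta$,

$$\mathbb E\Big[\frac q{1+q}\Big]\le\gamma\,\hat{\mathbb E}[q]+\rho_0\tag{9}$$

for all admissible $\Theta$ and all rational $Q\succeq0$. Dominated convergence extends (9) to all $Q\succeq0$.

Let $\mathcal K$ be the set of pairs $(t,C)$, with $C$ symmetric, for which some measurable $a:\mathbb R^m\to[0,1]$ satisfies $\mathbb E[(1-a)^2]\le t$ and $\mathbb E[a^2(v^{\mathsf T}z)^2]\le v^{\mathsf T}Cv$ for all $v$. This set is convex and contains $(1,0)$.

It is also closed. Given a convergent sequence in $\mathcal K$, the corresponding functions have a weakly convergent subsequence in $L^2(f_\xi)$. By Mazur's lemma, suitable convex combinations of its tails converge almost surely. Convexity and Fatou's lemma show that their limit satisfies the limiting constraints.

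Suppose that $(\rho_0,\gamma A/M)\notin\mathcal K$. Strict separation gives $\lambda$ and a symmetric $Q$ with

$$\lambda\rho_0+\gamma\,\hat{\mathbb E}[z^{\mathsf T}Qz]<\inf_{(t,C)\in\mathcal K}(\lambda t+Q\bullet C).$$

Increasing $t$ or $C$ preserves membership in $\mathcal K$, so $\lambda\ge0$ and $Q\succeq0$. Since $(1,0)\in\mathcal K$, we have $\lambda>0$, and we normalize it to one. The functions $a=\mathbb 1\{\|z\|\le j\}/(1+q)$, with $j\to\infty$, show that the infimum is at most $\mathbb E[q/(1+q)]$. This contradicts (9). □

REMARK 1. Theorem 1 can be read as an empirical matrix Chernoff inequality. For $k=0$, the right side of (2) has the shape of the usual failure probability, with the sample replacing both the population and its support. The theorem also recovers the rate of Oliveira (2016). Take $\varepsilon=0$ and suppose that every $u=v^{\mathsf T}z$ satisfies $\mathbb E[u^4]\le\kappa\,\mathbb E[u^2]^2<\infty$. Then $1-a^2\le2(1-a)$ and the Cauchy–Schwarz inequality give $\hat{\mathbb E}[u^2]\ge(1-2\sqrt{\kappa\rho_0})\,\mathbb E[u^2]$.

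### 4.4. Confidence Region for the Shrunken Mean

To control the mean, we use the bounded function $\chi(u)=u/(1+u^2)$. Identity (8) and the arithmetic–geometric mean inequality give

$$|\chi(u)-au|\le\tfrac12\Lambda(a,u),\qquad\chi(u)^2\le\Lambda(a,u).\tag{10}$$

LEMMA 4. *Under Assumption 1, with probability at least $1-\delta$, every admissible $\Theta$ and every linear function $u=v^{\mathsf T}z$ satisfy*

$$\mathbb E[\chi(u)]\le\hat{\mathbb E}[u]+\big(4\gamma+\tfrac16\big)\hat{\mathbb E}[u^2]+\frac{18N+2d+4\ln(1/\delta)}M.$$

Proof: Use independent labels with $p_0=1/2$ and $p_1=p_2=1/4$. For rational $v$, take

$$b_v=\chi(u),\qquad g_{v,0}=2\gamma u^2,\qquad g_{v,1}=u+u^2/6.$$

The set $T=\{i:s_i\ne0\}$ is uniformly distributed. Let $(a_i)$ attain $Y(T)$ and depend on the labels only through $T$. Put $A_0=\sum_{i\notin T}X_i$.

We have $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, and $|(1-a)u|\le\frac32(1-a)^2+u^2/6$. Together with (10), these give

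$$-\ln(1-\chi(u))\le au+\tfrac32\Lambda(a,u),\qquad-u-u^2/6\le-au+\tfrac32\Lambda(a,u).$$

Let $\mathbf r=\sum_{i\in T}(-1)^{s_i}a_iz_i$. Since $\sum_{i\in T}a_i^2X_i\preceq\gamma A_0$, this vector lies in the range of $A_0$, and

$$W(s)\le\tfrac32Y(T)+\sup_v\big\{v^{\mathsf T}\mathbf r-\tfrac\gamma2v^{\mathsf T}A_0v\big\}=\tfrac32Y(T)+\frac{\mathbf r^{\mathsf T}A_0^+\mathbf r}{2\gamma},$$

where $A_0^+$ is the pseudoinverse. Given $T$, the signs in $\mathbf r$ are independent and uniform. The conditional mean of $\mathbf r^{\mathsf T}A_0^+\mathbf r$ is therefore $\operatorname{tr}(A_0^+\sum_{i\in T}a_i^2X_i)\le\gamma d$.

Lemma 2 now gives $\mathbb E_s[W]\le(9N+d)/2$. Apply Lemma 3, multiply by four, and extend to all $v$ by continuity. □

### 4.5. Data-driven DRSP Optimization

We can now state the main result.

THEOREM 2. *Suppose that Assumption 1 holds. Fix $M\ge1$, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$. Choose any admissible $\Theta$, possibly after seeing the data, and set*

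$$\rho=\frac{12N+4L+2}M,\qquad\gamma_2=1+\varepsilon,\qquad\gamma_1=38\gamma_2\Big(\rho+\frac{m+1}M\Big).\tag{11}$$

*With probability at least $1-\delta$, the true distribution belongs to $\mathcal D_3(\gamma_1,\gamma_2,\rho)$. On this event, $\mathbb E[h(\mathbf x,\xi)]\le\Phi(\mathbf x)$ for every decision and every cost such that $h(\mathbf x,\cdot)$ is measurable and bounded above on $\mathcal S$. If Assumptions 2 and 3 also hold, the DRSP can be solved in polynomial time in the sense of Proposition 1.*

Proof: Apply Theorem 1 and Lemma 4, each with $\delta/2$. Round the function from Theorem 1 down to the grid $\mathcal G$, and call the result $a$. Rounding preserves the matrix inequality, which implies (1c). It increases $(1-a)^2$ by at most $2/M$, so (1a) holds.

For $v\in\mathbb R^m$, let $u=v^{\mathsf T}(\xi-\hat\mu)$ and $\sigma^2=v^{\mathsf T}\hat\Sigma v$. Then $u$ is linear in $z$, with $\hat{\mathbb E}[u]=0$ and $\hat{\mathbb E}[u^2]=\sigma^2$. By (10) and Lemma 4, for every real $t$,

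$$\begin{aligned}t\,\mathbb E[au]&\le\mathbb E[\chi(tu)]+\tfrac12(\rho+\gamma\sigma^2t^2)\\&\le\big(\tfrac92\gamma+\tfrac16\big)\sigma^2t^2+\frac{24N+2d+6L+1}M\\&\le\tfrac{19}4\gamma\sigma^2t^2+2\Big(\rho+\frac dM\Big).\end{aligned}$$

Since this holds for all $t$, we get $\mathbb E[au]^2\le38\gamma(\rho+d/M)\sigma^2$, which is (1b). The last claim is Proposition 1. □

The parameters in (11) may be rounded up to rationals, and a singular $\hat\Sigma$ may be replaced by $\hat\Sigma+\eta I$ in (1). Both changes enlarge the set and so preserve coverage.

It remains to show that the set is small. We begin with the setting of Delage and Ye.

COROLLARY 1. *Let $\mathcal S$ be bounded, $\hat\Sigma\succ0$ and $0<\varepsilon\le1$. Use (11) with $\Theta=\Theta_0$. If*

$$M\ge\varepsilon^{-2}\max\big\{24(1+\hat r^2)\ln(m+1),\ \hat R^2(14+4L)\big\},$$

*then*

$$\mathcal D_3(\gamma_1,\gamma_2,\rho)\subseteq\mathcal D_1\Big(\frac{164(m+15+4L)}M,\ 1+5\varepsilon\Big).$$

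Proof: By (2), $N\le1$. Hence $\rho\le(14+4L)/M$ and $\hat R\sqrt\rho\le\varepsilon$. Take any member of $\mathcal D_3$, and let $u=v^{\mathsf T}(\xi-\hat\mu)$ with $v^{\mathsf T}\hat\Sigma v=1$, so that $|u|\le\hat R$. Writing $u=au+(1-a)u$, Minkowski's inequality gives

$$\mathbb E[u^2]\le(\sqrt{1+\varepsilon}+\varepsilon)^2\le1+5\varepsilon.$$

The same decomposition and the Cauchy–Schwarz inequality give

$$\mathbb E[u]^2\le(\sqrt{\gamma_1}+\sqrt{6\rho})^2\le2\gamma_1+12\rho\le164(\rho+d/M).\qquad\square$$

Thus $\hat R^4L$ in the sample size of Delage and Ye is replaced by $\hat r^2\ln(m+1)+\hat R^2L$. Unlike in the matrix Chernoff bound, the logarithm of the dimension multiplies only the radius of the sample. The radius $\hat R$ enters the analysis but not the method.

For bounded costs, no radius is needed even in the analysis.

COROLLARY 2. *Let $h(\mathbf x,\cdot)$ be measurable, with $\omega=\sup_{\mathcal S}h(\mathbf x,\cdot)-\inf_{\mathcal S}h(\mathbf x,\cdot)<\infty$. With the parameters (11),*

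$$\Psi(\mathbf x;\gamma_1,1)\le\Phi(\mathbf x)\le\Psi(\mathbf x;2\gamma_1,1)+(\varepsilon+2\sqrt\rho)\,\omega.$$

*For $\varepsilon=0$, the last term is $O(\omega\sqrt{(m+L)/M})$ for every support and every sample.*

Proof: The first inequality follows from $\mathcal D_1(\gamma_1,1)\subseteq\mathcal D_3$. For the second, take $(\xi,a)$ satisfying (1). Given this pair, let $\xi'=\xi$ with probability $a^2/\gamma_2$, and let $\xi'=\hat\mu$ otherwise. By (1c), the second moment matrix of $\xi'$ about $\hat\mu$ is at most $\hat\Sigma$. For $u=v^{\mathsf T}(\xi-\hat\mu)$, writing $a^2u=au-(1-a)au$ gives

$$\mathbb E[a^2u]^2\le(\sqrt{\gamma_1}+\sqrt{\rho\gamma_2})^2\,v^{\mathsf T}\hat\Sigma v\le2\gamma_1\,v^{\mathsf T}\hat\Sigma v.$$

The law of $\xi'$ is therefore in $\mathcal D_1(2\gamma_1,1)$. Finally, $\mathbb P(\xi'\ne\xi)\le1-\mathbb E[a^2]/\gamma_2\le\varepsilon+2\sqrt\rho$. □

REMARK 2. If the cost is unbounded above on $\mathcal S$, then $\Phi=+\infty$, because a small mass can be placed anywhere with $a=0$. This reflects the obstruction of Bahadur and Savage. Also, our constants are not optimized. In low dimension, the value of $\gamma_1$ given by Delage and Ye can be numerically smaller than ours.

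## 5. Limits of Data-driven Moment Sets

### 5.1. The Size of the Shrinkage Budget

Neither the term $N$ nor the term $L$ can be dropped from $\rho$. For $L$, suppose that $\mathcal S$ has at least two points and that all samples coincide. Then $\hat\Sigma=0$, and (1c) forces $a=0$ away from the observed point. A distribution with mass $p$ elsewhere produces this sample with probability $(1-p)^M$. Any deterministic rule with coverage $1-\delta$ must therefore return $\rho\ge1-\delta^{1/M}\ge\frac12\min\{1,\ln(1/\delta)/M\}$ on this sample.

The next result shows that $N$ has the right form on a family of examples, up to the constants in front and in the exponent.

PROPOSITION 2. *Let $f_\xi$ be uniform on $d=m+1$ affinely independent points. Let $M\ge12d$ and $0\le\varepsilon\le1/4$. There is an admissible $\Theta$ with $\mathbb E[N]\le d\,e^{-\varepsilon^2M/(25d)}$. Conversely, with probability at least $1/2$, every pair $(\gamma_1,\rho)$ with $f_\xi\in\mathcal D_3(\gamma_1,1+\varepsilon,\rho)$ satisfies*

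$$M\rho\ge c\,d\,e^{-36\varepsilon^2M/d}-1,$$

*where $c>0$ is an absolute constant.*

Proof: Let $n_j$ count the samples at the $j$-th point. Choose $\Theta$ so that the $d$ possible values of $\Theta^{1/2}z$ are orthonormal. Then $N=\sum_je^{-\theta n_j}$ with $\theta=\varepsilon^2/24$. The first claim follows from $\mathbb E[e^{-\theta n_j}]\le\exp(-(1-e^{-\theta})M/d)$ and $1-e^{-\theta}\ge\varepsilon^2/25$.

For the converse, let $t=\max\{2\varepsilon,\sqrt{3d/M}\}\le1/2$. Call $j$ *low* if $n_j\le(1-t)M/d$, and let $Z$ be the number of low indices.

Suppose that $a$ satisfies (1), and let $w_j$ be the conditional mean of $a^2$ at the $j$-th point. Every vector $(u_j)$ with $\sum_jn_ju_j=0$ lists the values of some function $v^{\mathsf T}(\xi-\hat\mu)$. For all such vectors, (1c) gives

$$\sum_j\Big(\frac{w_j}d-\frac{(1+\varepsilon)n_j}M\Big)u_j^2\le0.$$

Any two indices support a nonzero vector of this kind, so at most one coefficient is positive. Hence all low indices, with at most one exception, have $w_j\le(1+\varepsilon)(1-t)\le1-t/2$. At each of them the conditional mean of $(1-a)^2$ is at least $(1-\sqrt{w_j})^2\ge t^2/16$. Since $t^2M/d\ge3$, Constraint (1a) yields $M\rho\ge3(Z-1)/16$.

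Klein and Young (2015) show that, for $p,t\in(0,1/2]$ with $t^2pM\ge3$, a binomial variable with parameters $(M,p)$ is at most $(1-t)pM$ with probability at least $e^{-9t^2pM}$. Thus $\mathbb E[Z]\ge e^{-27}d\,e^{-36\varepsilon^2M/d}$.

Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so $\operatorname{Var}(Z)\le\mathbb E[Z]$. If $\mathbb E[Z]\ge8$, Chebyshev's inequality gives $Z\ge\mathbb E[Z]/2$ with probability at least $1/2$. In that event $M\rho\ge3\mathbb E[Z]/32-1$. If $\mathbb E[Z]<8$, this last inequality is trivial. We may take $c=3e^{-27}/32$. □

### 5.2. A Case where the Original Set Cannot Be Calibrated Efficiently

One might hope to obtain Corollary 1 by keeping $\mathcal D_1$ and choosing its parameters better. This is impossible when $\mathcal S$ is given by an oracle, even if $\hat\mu$ and $\hat\Sigma$ may be replaced by other estimates.

Let $\mathcal S_0$ be the ball of radius $\sqrt m$ about the origin. Let $f_0$ be uniform on its boundary, so that $f_0$ has covariance $I$. The *radial oracle* answers a query $y\notin\mathcal S_0$ with the inequality $y^{\mathsf T}\xi/\|y\|\le\sqrt m$.

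PROPOSITION 3. *Consider a possibly randomized procedure that receives $M$ samples, makes at most $J\ge1$ calls to a separation oracle for $\mathcal S$, and returns $\mu_0$ and $\Gamma$. Suppose that*

$$\mathbb E[(\xi-\mu_0)(\xi-\mu_0)^{\mathsf T}]\preceq\Gamma$$

*holds with probability at least $3/4$ for every closed convex $\mathcal S$ between $\mathcal S_0$ and the concentric ball of radius $m$, every separation oracle for it, and every distribution on it. Then, on $(\mathcal S_0,f_0)$ with the radial oracle,*

$$\mathbb P\Big(\lambda_{\max}(\Gamma)\ge\frac{m^2}{16M\ln(16J)}\Big)\ge\frac12.$$

Proof: Put $b=m/\sqrt{2\ln(16J)}$ and $p=1/(8M)$. Let $u$ be a uniformly random unit vector, independent of the run on $(\mathcal S_0,f_0)$. Let $\mathcal S_u$ be the convex hull of $\mathcal S_0$ and $\pm bu$. Let $f_u$ draw from $f_0$ with probability $1-p$, and take each of the values $\pm bu$ with probability $p/2$. Equip $\mathcal S_u$ with an oracle that gives the radial answer whenever that answer is valid.

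Run the procedure on both instances with the same internal randomness. The two samples can be coupled to agree except with probability at most $Mp=1/8$. The radial answer to a query $y$ is invalid for $\mathcal S_u$ only if $|u^{\mathsf T}y|/\|y\|>\sqrt m/b$. By the spherical cap bound $\mathbb P(|u_1|>t)\le2e^{-mt^2/2}$, this has probability at most $1/(8J)$ for each query of the run on $\mathcal S_0$.

The two runs therefore coincide with probability at least $3/4$. With probability at least $1/2$, they coincide and their output is valid for $f_u$. In that event $\Gamma\succeq\operatorname{Cov}(f_u)\succeq pb^2uu^{\mathsf T}$. □

A valid calibration of $\mathcal D_1$ is such a procedure, with $\Gamma=\gamma_2\hat\Sigma$. If it makes polynomially many oracle calls in $m$, it needs $\Omega(m^2/\ln m)$ samples to certify a covariance of order one on this instance.

Our set needs only $O(m\ln m)$. Let $M\ge Cm\ln(m+1)$ for a large absolute constant $C$. The matrix Chernoff inequality and $\mathbb E\|\hat\mu\|^2=m/M$ give $I/2\preceq\hat\Sigma\preceq2I$ with probability at least $0.9$, and in that event $\hat R^2\le8m$. Corollary 1, with $\varepsilon=1$ and $\delta=1/4$, then shows that every member of $\mathcal D_3$ has second moment matrix about $\hat\mu$ at most $12I$. The difference arises because $\mathcal D_3$ reserves a small probability for distant parts of the support without having to find them.

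## References

Bahadur, R. R., L. J. Savage. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27**(4) 1115–1122.

Batson, J., D. A. Spielman, N. Srivastava. 2012. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* **41**(6) 1704–1721.

Bertsimas, D., V. Gupta, N. Kallus. 2018. Data-driven robust optimization. *Mathematical Programming* **167** 235–292.

Brieden, A., P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. 2001. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **48** 63–105.

Charikar, M., J. Steinhardt, G. Valiant. 2017. Learning from untrusted data. *Proceedings of STOC*. arXiv:1611.02315.

Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. 2015. Uniform sampling for matrix approximation. *Proceedings of ITCS*. arXiv:1408.5099.

Delage, E., Y. Ye. 2010. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research* **58**(3) 595–612.

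Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Joag-Dev, K., F. Proschan. 1983. Negative association of random variables with applications. *Annals of Statistics* **11**(1) 286–295.

Klein, P., N. E. Young. 2015. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* **44**(4) 1154–1172.

Lee, Y. T., H. Sun. 2017. An SDP-based algorithm for linear-sized spectral sparsification. *Proceedings of STOC*.

Mak, W.-K., D. P. Morton, R. K. Wood. 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* **24** 47–56.

Oliveira, R. I. 2016. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* **166** 1175–1194.

Ostrovskii, D., A. Rudi. 2019. Affine invariant covariance estimation for heavy-tailed distributions. arXiv:1902.03086.

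So, A. M.-C. 2011. Moment inequalities for sums of random matrices and their applications in optimization. *Mathematical Programming* **130** 125–151.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**(4) 389–434.

Tropp, J. A. 2026. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

Wang, H., A. Ramdas. 2024. Sharp matrix empirical Bernstein inequalities. arXiv:2411.09516.

Wasserman, L., A. Ramdas, S. Balakrishnan. 2020. Universal inference. *Proceedings of the National Academy of Sciences* **117**(29) 16880–16890.
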